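\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bal}[1]{\langle #1\rangle}

\title{Which Bundles Can Be Delegated?\\ A Trichotomy for Liquid Democracy with Cumulative Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fine-grained liquid democracy with cumulative ballots, a voter decides how much support each of her bundles of candidates receives, and delegates decide how it is split. We study the weighted convex combination rule of K\"oppe, Kouteck\'y, Sornat and Talmon, with budgets, confidence weights and default votes chosen by the voters. For this rule we classify \emph{every} menu of bundles that an organiser could offer.

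Two combinatorial conditions, both testable in polynomial time, divide the menus into three classes. In the first, delegations can be resolved up to regret $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$; if defaults are positive, the exact resolution is unique and best-response iteration converges to it. In the second, uniqueness and convergence can fail, but there is a fully polynomial approximation scheme, and exponentially small regret takes quasi-polynomial time. For every remaining menu the problem is PPAD-complete for some constant regret depending on the menu. We also give the corresponding classification for delegation to committees.
\end{abstract}

\section{Introduction}

We first recall the delegation model and then introduce the design question that we answer. A discussion of earlier work and an outline of the proofs follow.

\paragraph{Fine-grained liquid democracy for cumulative ballots}
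Liquid democracy lets a voter hand her decision to someone else, who may hand it on again. Its fine-grained form, in which different parts of a ballot go to different people, was proposed for rankings by Brill and Talmon~\cite{BT} and studied for knapsack ballots by Jain et al.~\cite{JST}. K\"oppe et al.~\cite{KKST} developed it for cumulative ballots. Each voter partitions the candidates into bundles, gives each bundle a budget, and names a delegate whose proportions she wants to follow inside that bundle.

After comparing four ways to make this precise, K\"oppe et al.\ settle on \emph{weighted convex combinations} (WCC), which blend the delegate's ballot with a default vote. They prove that a consistent resolution always exists, and that it can be approximated in polynomial time when the numbers of voters and candidates are both fixed; the conference version adds a parameterized algorithm. They also find, by computer search, instances with several resolutions and instances on which the best-response map is not a contraction. Their results leave open how to set up a large election so that its outcome is well defined and can be computed, whatever the voters do.

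\paragraph{Menus}
An organiser cannot control who trusts whom, but she does control which bundles appear on the ballot form. We call this family the \emph{menu}.

\begin{example}\label{ex:city}
A city classifies its projects by district and by theme. A voter may delegate any collection of pairwise disjoint districts and themes, and votes directly on the remaining projects. Suppose that every district has a project on every theme.

If only themes are offered and defaults are positive, the outcome is unique and easy to compute. With two districts and two themes there can be exponentially many outcomes, but an approximate one can be found efficiently. With two districts and three themes, finding an approximate outcome is PPAD-complete.
\end{example}

Our main result, Theorem~\ref{thm:main}, shows that under (WCC) every menu behaves in one of these three ways, and says which. Join two bundles if they intersect and neither contains the other, and consider the connected components. Uniqueness for all instances with positive defaults holds exactly when the bundles within each component pairwise intersect. Efficient approximation extends further, to components with a bipartite structure that we call \emph{polar}. A single component of any other kind makes the problem PPAD-complete. Throughout, voters are free to choose their budgets, weights and defaults, and approximation means small regret for every voter.

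\paragraph{Related classifications and techniques}
Classifying a problem by its permitted local constraints goes back to Schaefer~\cite{Schaefer}. The closest such result for liquid democracy is due to Tyrovolas et al.~\cite{TCE}, who prove dichotomies for optimally unravelling the Boolean delegations of Colley et al.~\cite{CGN}. Those are discrete optimisation problems, whereas ours is a continuous fixed-point problem.

We borrow several ideas. The nesting of overlap components is classical~\cite{FG}, and our forcing relation on ordered pairs is modelled on Gallai's relation for transitive orientations~\cite{Gallai}. The principle that a system without negative feedback is monotone is familiar from dynamical systems~\cite{Sontag}. Our treatment of stars adapts ideas used for monotone polynomial systems~\cite{ESY}. Hardness comes from \textsc{Pure-Circuit}~\cite{DFHM}, and our quasi-polynomial bound uses a recent algorithm for Tarski fixed points~\cite{QP}.

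\paragraph{Technical overview}
Suppose that a delegate shifts some support from candidate $q$ to candidate $p$. A follower whose bundle contains $p$ but not $q$ also raises $p$, and pays for it with other candidates $q'$ of her own bundle. Thus the shift $(p,q)$ turns into shifts $(p,q')$. This defines a directed graph on ordered pairs of candidates.

If a sink component of this graph never contains both a shift and its reverse, then we show that the bundles are polar. Best responses then preserve a stochastic dominance order. That order need not be a lattice, but convex programming eliminates enough variables to leave a Tarski problem. In the opposite case, voters can reverse a signal. Independently, two disjoint bundles in one component let voters multiply signals. Multiplication alone destroys uniqueness, and multiplication together with reversal simulates circuits.

\paragraph{Paper structure}
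Section~\ref{sec:model} fixes the model, and Section~\ref{sec:types} states the classification. Section~\ref{sec:pos} proves its positive parts and Section~\ref{sec:neg} its negative parts. Section~\ref{sec:gen} treats committees.

\section{Formal Model}\label{sec:model}

For a vector $y$ and an index set $S$, we write $y_S$ for the subvector and $y(S)$ for the sum of its entries. The unit vectors are $e_c$, and $\one$ is the all-ones vector. For non-zero $y\ge0$ let $\nu(y)=y/\|y\|_1$. We will use the elementary bound
\begin{equation}\label{eq:lip}
\|\nu(y)-\nu(y')\|_1\le 2\|y-y'\|_1/\|y\|_1 .
\end{equation}

There is a set $V$ of $n$ voters and a set $C$ of $m$ candidates. A \emph{menu} $\F$ is a family of subsets of $C$, each of size at least two. In an \emph{$\F$-instance}, each voter $v$ partitions $C$ into \emph{bundles}, which are singletons or members of $\F$. She gives them budgets $b_{v,S}\ge0$ that sum to $1$. Singletons are direct votes. Every other bundle $S$ is \emph{delegated}: it has a positive budget, a delegate $u\ne v$, a weight $w_{v,S,u}>0$, and a default $d_{v,S}\in\R^S_{\ge0}$ with $\|d_{v,S}\|_1=b_{v,S}$. We put $w_{v,S,u}=0$ for all other $u$. All data are rational, and $|I|$ is the encoding length of an instance $I$ together with its menu.

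Let $K$ be the polytope of \emph{profiles}, that is, of vectors $x\in\R_{\ge0}^{V\times C}$ with $x_v(S)=b_{v,S}$ for all bundles $S$ of each voter $v$. On a delegated bundle, the entries of $x_{v,S}/b_{v,S}$ are called \emph{shares}. The (WCC) best-response map $f\colon K\to K$ is given on delegated bundles by
\begin{equation}\label{eq:wcc}
f(x)_{v,S}=b_{v,S}\cdot\nu\Big(d_{v,S}+\sum_{u\in V}w_{v,S,u}\,x_{u,S}\Big).
\end{equation}
The \emph{regret} of $v$ is $\|f(x)_v-x_v\|_1$. A profile is an \emph{$\epsilon$-solution} if all regrets are at most $\epsilon$. We reserve the word \emph{solution} for a fixed point of $f$; one exists by Brouwer's theorem. \emph{Simple iteration} is the sequence $x,f(x),f(f(x)),\dots$. Defaults are \emph{positive} if all their entries are.

\begin{observation}\label{obs:perturb}
Let $0<\eta<1$. Replacing each default $d\in\R^S_{\ge0}$ by $(1-\eta)d+\eta\|d\|_1\one/|S|$ makes the defaults positive. It leaves the denominators in~\eqref{eq:wcc} unchanged, and so it moves each $f(x)_v$ by at most $2\eta$ in the $\ell_1$-norm.
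\end{observation}

The proofs use a relaxed kind of instance, which we call a \emph{network}. In a network, a voter's budgets sum to at most $1$, a default is any non-zero non-negative vector, and the weights $w_{v,S,u}\ge0$ are arbitrary, also for $u=v$. A network is \emph{single-delegate} if each bundle has at most one positive weight. Multiplying the default and the weights of a bundle by a common positive factor does not change $f$, so the condition $\|d_{v,S}\|_1=b_{v,S}$ can always be restored.

Call a network \emph{stable} if every non-empty $\Omega\subseteq K$ with $f(\Omega)=\Omega$ is a single point. A stable network has exactly one solution. Simple iteration converges to it from every profile, because the nested compact sets $f^t(K)$ have an intersection $\Omega$ with $f(\Omega)=\Omega$.

\section{Types of Menus}\label{sec:types}

Two sets \emph{cross} if they intersect and neither contains the other. The \emph{components} of $\F$ are the connected components of the crossing relation on its members. The \emph{atoms} of a component $\G$ are the classes of candidates in $\bigcup\G$ that belong to exactly the same members of $\G$.

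A family of sets is \emph{intersecting} if every two members intersect, and it is a \emph{star} if some candidate lies in all members. A component is \emph{polar} if its atoms can be labelled positive, negative or neutral so that the following conditions hold, where \emph{signed} means not neutral.
\begin{itemize}
\item[(P1)] Every member contains at least one signed atom, and at most one of each sign.
\item[(P2)] Two members that share a neutral atom contain the same signed atoms.
\end{itemize}
Every star is polar: label the common atom positive and all others neutral.

\begin{theorem}\label{thm:main}
Let $\F$ be a menu, and consider $\F$-instances $I$ under (WCC).
\begin{enumerate}
\item If every component of $\F$ is intersecting, then an $\epsilon$-solution can be found in time $\poly(|I|,\log(1/\epsilon))$. Moreover, every instance with positive defaults has a unique solution, and simple iteration converges to it from every profile.
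\item If every component is intersecting or polar, then an $\epsilon$-solution can be found in time $\poly(|I|,1/\epsilon)$. It can also be found in time $L^{O(\log^2L)}$, where $L=|I|+\log(1/\epsilon)$.
\item If some component is not intersecting, then there are instances with positive defaults and $2^{\Omega(n)}$ solutions. There is also an instance with positive defaults on which simple iteration, from a suitable profile, does not converge.
\item If some component is neither intersecting nor polar, then there is $\epsilon_\F>0$ for which finding an $\epsilon_\F$-solution is PPAD-complete. This holds even if defaults are positive and no voter has more than two delegates.
\end{enumerate}
In parts 1 and 2 the menu is part of the input. In parts 3 and 4 it is fixed.
\end{theorem}

\begin{observation}\label{obs:test}
In polynomial time one can decide whether a component is polar and, if so, find a labelling.
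\end{observation}

\begin{proof}
Every valid labelling obeys the following rule: if $S$ contains a signed atom that $T$ lacks, then all atoms in $S\cap T$ have the opposite sign. For each atom in turn, label it positive, apply the rule until nothing changes or a conflict appears, leave the other atoms neutral, and test the result.

Suppose that the starting atom is signed in some valid labelling. Up to exchanging the signs, we then assign only signs from that labelling. The result satisfies (P2) because the rule is exhausted. By connectivity every member receives a signed atom, so (P1) holds as well.
\end{proof}

For the menus of Example~\ref{ex:city}, the classification depends on a single number.

\begin{corollary}
Let $\F$ consist of the non-singleton blocks of two partitions of $C$, and let $k$ be the largest number of blocks crossed by one block. If $k\le1$, then part 1 of Theorem~\ref{thm:main} applies. If $k=2$, then parts 2 and 3 apply. If $k\ge3$, then parts 3 and 4 apply.
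\end{corollary}

\begin{proof}
The blocks crossed by a given block are pairwise disjoint, so all components are intersecting exactly when $k\le1$. If $S$ and $T$ cross, then $S\cap T$ is a single atom, and (P1) and (P2) force it to be signed. Hence a block that crosses three others rules out polarity. If $k=2$, then each component with several members is a path or an even cycle in which non-consecutive members are disjoint. Give the consecutive intersections alternating signs.
\end{proof}

\begin{example}
Let the menu be the edge set of a connected graph. It is intersecting exactly when the graph is a star or a triangle. It is polar exactly when the graph is bipartite, since every vertex of degree at least two must be signed. Thus every graph other than the triangle that is connected and has an odd cycle gives a PPAD-complete problem.
\end{example}

\section{Uniqueness and Computation of Solutions}\label{sec:pos}

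In this section all defaults are positive. By Observation~\ref{obs:perturb}, this costs nothing when we compute $\epsilon$-solutions. Let $\beta$ be the least value of
\[
\frac{d_{v,S}(c)}{\|d_{v,S}\|_1+2\sum_u w_{v,S,u}}
\]
over all delegated bundles and their candidates. Every share in a best response is at least $\beta$, even if ballots are allowed a total of $2$. Also, $\log(1/\beta)$ is polynomial in the size of the network.

We need the following facts about Tarski's theorem. The first bound comes from iterating upwards from the least point; see~\cite{EPRY} for background.

\begin{proposition}\label{prop:tarski}
Given an oracle for a coordinatewise monotone self-map of $\{0,\dots,H\}^k$, a fixed point can be found with $O(kH)$ calls. For $H\ge4$ and $k\ge2$, one can also be found in time $(\log H)^{O(\log^2k)}$~\cite{QP}.
\end{proposition}

\subsection*{Reduction to One Component}

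A menu is \emph{prime} if $\F\subseteq\{C\}$, or if $\F\setminus\{C\}$ is a single component whose atoms are all the singletons of $C$. A network is prime if its menu is.

\begin{lemma}\label{lem:prime}
Fix one of the properties ``intersecting'', ``star'', ``polar'' and ``intersecting or polar''. Let $\mathcal N$ be the class of networks, or of single-delegate networks, with positive defaults and with a menu all of whose components have this property.
\begin{enumerate}
\item If all prime networks in $\mathcal N$ are stable, then all networks in $\mathcal N$ are.
\item An $\epsilon$-solution of $I\in\mathcal N$ can be found in time $\poly(|I|,\log(1/\epsilon))$ with at most $m$ calls to an algorithm for $\epsilon/(2m)$-solutions of prime networks in $\mathcal N$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{module} is a set $M\subseteq C$ that crosses no member of $\F$. It is \emph{proper} if $2\le|M|<m$.

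Let $\G$ be a component and $R\in\F\setminus\G$. If $R$ contains a member of $\G$, then it contains every member crossing that one, and hence it contains $\bigcup\G$. Otherwise each member of $\G$ contains $R$ or is disjoint from it, so $R$ lies in one atom or is disjoint from $\bigcup\G$. Therefore $\bigcup\G$ and the atoms of $\G$ are modules. If none of these is proper for any component, then the same case distinction shows that $\F$ is prime. So for a menu that is not prime we can find a proper module $M$ in polynomial time.

Each voter either has a bundle that strictly contains $M$, or partitions $M$ by her bundles. Form the network $I'$ by merging $M$ into one candidate. Voters of the first kind add up their default entries on $M$. Voters of the second kind replace their bundles inside $M$ by one singleton with the same total budget. If $\pi$ sums each ballot over $M$, then the best-response map $f'$ of $I'$ satisfies $\pi f=f'\pi$.

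Given a profile $y$ of $I'$, form a network $I''_y$ on the candidate set $M$. A voter of the first kind has the single bundle $M$, with budget $y_{v,M}$, her old weights, and her old default restricted to $M$; if this budget is zero, we split the bundle into singletons. A voter of the second kind keeps her bundles inside $M$.

Every component of $\F$ passes with its type to $I'$ or to $I''_y$, and the only possible new component is $\{M\}$. Hence both networks lie in $\mathcal N$. A profile $x$ with $\pi x=y$ amounts to a profile of $I''_y$. For a voter of the first kind, the best responses on $M$ in $I$ and in $I''_y$ are the same probability vector, multiplied by $f'(y)_{v,M}$ and by $y_{v,M}$ respectively. For a voter of the second kind they coincide.

For part 1, use induction on $m$. If $f(\Omega)=\Omega$, then $f'(\pi\Omega)=\pi\Omega$, so $\pi\Omega$ is a single fixed point $y$. On $\pi^{-1}(y)$ the map $f$ acts as the best-response map of $I''_y$. Hence $\Omega$ is a single point.

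For part 2, solve $I'$ recursively to obtain $y$, and then solve $I''_y$. By the comparison above, a voter's regret in $I$ is at most the sum of her regrets in these two networks. They have $m-|M|+1$ and $|M|$ candidates, so the recursion has at most $m$ leaves.

To control bit lengths, fix a common denominator $D$ of the original budgets, and round the answer at each leaf to a profile with entries in $D^{-1}\mathbb Z$. Weights never change, and default entries are always sums of original ones. So by~\eqref{eq:lip} we can choose $D$, with polynomially many bits, such that each rounding adds at most $\epsilon/(2m)$ to the regrets. All budgets that occur then lie in $D^{-1}\mathbb Z$.
\end{proof}

\subsection*{Intersecting Menus}

\begin{lemma}\label{lem:int}
A single-delegate network with positive defaults and an intersecting menu is stable. An $\epsilon$-solution can be found in time $\poly(|I|,\log(1/\epsilon))$.
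\end{lemma}

\begin{proof}
Each voter $v$ has at most one delegated bundle. Let $q_v$ be its vector of shares. Her best response is either constant or depends on $q_u$ for one voter $u$. In the latter case, multiply the constant terms inside~\eqref{eq:wcc} by $\one^\top q_u=1$. Her best-response shares take the form $\nu(A_vq_u)$, where all entries of the matrix $A_v$ are positive.

By Birkhoff's theorem~\cite{Birkhoff}, such a map sends the simplex to a set of finite diameter in Hilbert's projective metric, and contracts that metric by a factor less than $1$. So the diameter of $f^t(K)$ tends to zero, which gives stability.

Every voter depends on at most one voter, so the dependency cycles are disjoint. It suffices to choose the shares of one voter on each cycle and to propagate exact best responses from these voters and from the constant ones. Only the chosen voters can then have regret.

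Let $A$ be the product of the matrices around a cycle, let $\rho$ be its Perron eigenvalue, and let $\kappa$ be the ratio of its largest and smallest entries. A probability vector $q$ with $Aq\ge\lambda q$ exists exactly when $\lambda\le\rho$. Bisection and linear programming give such a $q$ with $\lambda\ge\rho-\theta$. The entries of the left Perron vector $\psi$ differ by a factor of at most $\kappa$, and $\psi^\top(Aq-\lambda q)\le\theta\,\psi^\top q$. Thus $\|Aq-\lambda q\|_1\le\kappa\theta$. By~\eqref{eq:lip}, a $\theta$ with polynomially many bits gives $\|\nu(Aq)-q\|_1\le\epsilon$.
\end{proof}

\subsection*{Stars}

For stars we can allow any number of delegates, and we can approximate the solution itself. Both features are needed for polar menus.

\begin{lemma}\label{lem:star}
A network with positive defaults whose menu is a star is stable. The shares of its solution can be computed to within $\theta$ in time $\poly(|I|,\log(1/\theta))$.
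\end{lemma}

\begin{proof}
Let $o$ be a common candidate. Each voter has at most one delegated bundle; let $y_v$ list its shares other than that of $o$. These vectors range over
\[
Y=\{y\ge0:\|y_v\|_1\le1\text{ for all }v\}.
\]
If $u$ has the delegated bundle $S'$, then the support she gives to another member $S$ of the menu is a constant minus $x_u(S'\setminus S)$, and $o\notin S'\setminus S$. The best-response map therefore has the form
\[
F_{v,c}(y)=\frac{\alpha_{v,c}(y)}{\gamma_v-\lambda_v(y)} .
\]
Here $\alpha_{v,c}$ is affine, $\lambda_v$ is linear, both have non-negative coefficients, and the denominator is positive on $Y$. Thus $F$ is monotone, and each coordinate is convex along non-negative directions. Moreover, $F_{v,c}\ge\beta$ and $\|F_v\|_1\le1-\beta$ on $Y$. The iterates $F^t(0)$ increase to a fixed point $y^*$.

For $y\in Y$ with $y\ge y^*$, put
\[
\mu(y)=\max_v\frac{\|y_v\|_1-\|y^*_v\|_1}{1-\|y^*_v\|_1}\in[0,1].
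\]
If $\mu=\mu(y)>0$, then $\bar y=y^*+(y-y^*)/\mu$ lies in $Y$. Convexity gives
\[
y^*\le F(y)\le y^*+\mu\,(F(\bar y)-y^*),
\]
and hence $\mu(F(y))\le(1-\beta)\mu(y)$. If $F(\Omega)=\Omega$, then every point of $\Omega$ dominates all $F^t(0)$, and so it dominates $y^*$. The contraction of $\mu$ now forces $\Omega=\{y^*\}$.

To compute $y^*$, minimise $\sum\ln y_{v,c}$ over the points $y\in Y$ with $F(y)\le y$. The constraints read
\[
\alpha_{v,c}(y)/y_{v,c}+\lambda_v(y)\le\gamma_v,\qquad \|y_v\|_1\le1 .
\]
They are convex in the variables $\ln y_{v,c}\in[\ln\beta,0]$. The map $F+\frac{\beta}{2m}\one$ sends $Y$ into itself, and any of its fixed points satisfies both $F(y)\le y$ and $\|y_v\|_1\le1$ with slack at least $\beta/(2m)$. By~\eqref{eq:lip}, the feasible region therefore contains a ball of radius $2^{-\poly(|I|)}$.

The ellipsoid method~\cite{GLS} thus finds, in polynomial time, a feasible $y$ whose objective value is within $\theta'$ of the optimum. The point $y^*$ is feasible, and every feasible point dominates all $F^t(0)$ and hence $y^*$. It follows that $y^*\le y\le e^{\theta'}y^*$. Taking $\theta'=\theta/2$ also gives the shares of $o$ to within $\theta$.
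\end{proof}

\subsection*{Polar Menus}

\begin{lemma}\label{lem:polar}
Let $I$ be a prime network with positive defaults such that $\F\setminus\{C\}$ is a polar component. An $\epsilon$-solution can be found in time $\poly(|I|,1/\epsilon)$, and also in time $L^{O(\log^2L)}$, where $L=|I|+\log(1/\epsilon)$.
\end{lemma}

\begin{proof}
\emph{Removing the bundle $C$.}
Let $U$ be the set of voters who delegate $C$, and let $B_u$ be the total budget of $u$. For $v\in U$ the denominator in~\eqref{eq:wcc} is constant on $K$. So her regret is zero exactly when
\[
x_v=\alpha_v+\sum_u\Lambda_{vu}x_u ,
\]
for a positive vector $\alpha_v$ and numbers $\Lambda_{vu}\ge0$ with $\|\alpha_v\|_1+\sum_u\Lambda_{vu}B_u=B_v$. In particular, the $U\times U$ block of $\Lambda$ has spectral radius less than $1$.

Solving this linear system expresses the ballots of $U$ as affine functions of the other ballots, with non-negative coefficients and with the correct totals. Substituting into~\eqref{eq:wcc} gives a network on $V\setminus U$ with positive defaults, whose $\epsilon$-solutions extend to $\epsilon$-solutions of $I$. We may thus assume that $U=\emptyset$.

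\emph{Removing the neutral candidates.}
Find a polar labelling $\ell\colon C\to\{-1,0,1\}$ by Observation~\ref{obs:test}. The \emph{core} of a delegated bundle is its set of signed candidates. Let $\xi\in(0,1]^k$, where $k\le nm$, contain a guess $\xi_{v,c}$ for the share of each signed candidate in each delegated bundle.

For a core $\Gamma$, define $I_\Gamma(\xi)$ as follows. Keep the bundles with core $\Gamma$. Split every other delegated bundle $S$ of a voter $v$ into singletons, with budget $b_{v,S}\xi_{v,c}$ for signed $c$ and budget $0$ for neutral $c$. Ballots now have total at most $2$. This is harmless, as halving all budgets and defaults does not affect shares.

The kept bundles form a star, so $I_\Gamma(\xi)$ has a unique solution by Lemma~\ref{lem:star}. Taking each delegated bundle from the solution for its own core gives a profile $X(\xi)$ of $I$. Let $\Phi(\xi)\in[\beta,1]^k$ list the shares of the signed candidates in $X(\xi)$.

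By (P2), bundles with different cores meet only in signed candidates. Suppose that $\Phi(\xi)$ and $\xi$ agree coordinatewise up to a factor $e^\eta$, with $\eta\le1$. Then so do the arguments of $\nu$ in~\eqref{eq:wcc}, evaluated at $X(\xi)$ and at the solution of the relevant $I_\Gamma(\xi)$. By~\eqref{eq:lip}, $X(\xi)$ is an $O(\eta)$-solution.

\emph{Monotonicity.}
Write $\xi\preceq\xi'$ if $\ell(c)(\xi'_{v,c}-\xi_{v,c})\ge0$ in every coordinate. For a bundle $S$, let $\mathcal K_S$ be the cone generated by the vectors $e_p-e_q$ with $p,q\in S$ and $\ell(p)>\ell(q)$. We order the vectors on the kept bundles by these cones.

Consider a kept bundle $T$ whose current best-response shares are $\sigma$. If a delegate's ballot moves in direction $\delta$, then the derivative of this best response is a positive multiple of
\[
\delta_T-\delta(T)\,\sigma .
\]
If $\delta_T=e_p$ with $p$ positive, this equals $e_p-\sigma$, which lies in $\mathcal K_T$ by (P1). If $\delta_T=-e_q$ with $q$ negative, it equals $\sigma-e_q\in\mathcal K_T$. These two cases cover increases of $\xi$ in the order $\preceq$.

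Now let $\delta=e_p-e_q$ be a generator of $\mathcal K_S$ for a kept bundle $S$. If $T$ contains both $p$ and $q$, or neither, then the expression is $\delta$ or $0$. If $T$ contains only one of them, then the other is neutral, since $S$ and $T$ have the same core. We are then in one of the two cases above. Integrating along segments shows that the best response in $I_\Gamma(\xi)$ is monotone both in $\xi$ and in the kept bundles.

Let $\xi\preceq\xi'$, and start simple iteration in $I_\Gamma(\xi')$ with the kept bundles as in the solution of $I_\Gamma(\xi)$. The resulting sequence increases in the cone order. It converges, since it is bounded and $\sum_c\ell(c)\delta_c\ge\|\delta\|_1/2$ on each cone. Its limit is the unique solution of $I_\Gamma(\xi')$. Vectors in the cones are non-negative on positive candidates and non-positive on negative ones, so $\Phi(\xi)\preceq\Phi(\xi')$.

\emph{Discretisation.}
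Let $R=\lceil\log_2(1/\beta)\rceil$. Use the coordinates $s_{v,c}=\ell(c)\ln\xi_{v,c}$, with $\xi_{v,c}\in[e^{-R},1]$. They range over a box of side $R$, on which we place a grid of spacing $1/N$.

For each grid value of $s_{v,c}$, fix a rational $\xi_{v,c}\le1$ whose coordinate is within $1/(3N)$ of that value. This makes $s\mapsto\xi(s)$ order-preserving. Hence
\[
\phi(s)_{v,c}=\ell(c)\ln\Phi(\xi(s))_{v,c}
\]
is a coordinatewise monotone map from the grid to the box.

We can evaluate $\phi$ only approximately, so we add a small term that protects monotonicity. Let $\gamma=1/(NkR)$. Using Lemma~\ref{lem:star}, compute $\phi(s)$ deterministically to within $\gamma/(2N)$ in each coordinate. Add $\gamma\,\one^\top s$ to every coordinate, round down to the grid, and clip to the box.

If $s\le s'$ are distinct grid points, then the added term grows by at least $\gamma/N$, which covers both evaluation errors. So we obtain a monotone self-map of the grid that can be evaluated in time $\poly(|I|,\log N)$. It differs from $\phi$ by at most $3/N$ in each coordinate. At any of its fixed points, $\Phi(\xi(s))$ and $\xi(s)$ therefore agree up to a factor $e^{4/N}$.

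Take $N=O(1/\epsilon)$ large enough, apply Proposition~\ref{prop:tarski} with $H=RN$, and output a rational profile sufficiently close to $X(\xi(s))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
By Observation~\ref{obs:perturb} and Lemma~\ref{lem:prime}, it suffices to treat prime single-delegate networks with positive defaults. If $\F\setminus\{C\}$ is empty or intersecting, then $\F$ is intersecting and Lemma~\ref{lem:int} applies. If it is polar, then Lemma~\ref{lem:polar} applies.
\end{proof}

\section{Multiplicity and Hardness of Solutions}\label{sec:neg}

An instance of \textsc{Pure-Circuit} consists of nodes and gates, with each node the output of exactly one gate. The task is to give the nodes values in $\{0,1,\bot\}$ that satisfy two kinds of constraint. A \textsc{Nor} gate has two inputs and one output; the output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$. A \textsc{Purify} gate has one input and two outputs; at least one output is in $\{0,1\}$, and if the input is in $\{0,1\}$ then both outputs equal it.

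\begin{proposition}[\cite{DFHM}]\label{prop:pure}
\textsc{Pure-Circuit} is PPAD-complete.
\end{proposition}

\subsection*{Moves and Poles}

Fix a component $\G$ with at least two members, and choose one \emph{representative} from each atom. Each member is a union of atoms and contains at least two representatives. A \emph{pair} is an ordered pair of distinct representatives. For $T\in\G$, there are two kinds of \emph{move via $T$} between pairs:
\[
(p,q)\to(p,q')\ \text{ if } p,q'\in T,\ q\notin T;
\qquad
(p,q)\to(p',q)\ \text{ if } p',q\in T,\ p\notin T .
\]
Some member contains exactly one of $p$ and $q$, so every pair has an outgoing move.

Let $\T$ be a strongly connected component of the graph of moves that no move leaves. Reversing all its pairs gives another such component, its \emph{mirror}. We call $\T$ \emph{symmetric} if it equals its mirror; otherwise the two are disjoint.

A representative $p\in S$ is a \emph{top} of $S\in\G$ if $(p,q)\in\T$ for some $q\notin S$. In that case $(p,s)\in\T$ for every other representative $s\in S$. Dually, $p\in S$ is a \emph{bottom} of $S$ if $(q,p)\in\T$ for some $q\notin S$, and then $(s,p)\in\T$ for every other representative $s\in S$. Tops and bottoms are called \emph{poles}. The definitions give the following rule and its dual:
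\begin{itemize}
\item[($*$)] Let $p$ be a top of $S$, and let $T\in\G$. If $p\notin T$, then every representative in $S\cap T$ is a bottom of $T$. If $p\in T$ and $S\not\subseteq T$, then $p$ is a top of $T$.
\end{itemize}
Some member has a pole, since $\T$ contains a move. By ($*$) and connectivity, every member has a pole.

\begin{lemma}\label{lem:sym}
If $\T$ is not symmetric, then $\G$ is polar.
\end{lemma}

\begin{proof}
No pair lies in $\T$ together with its reverse. Hence each member has at most one top and at most one bottom, and these are different.

We claim that a top $p$ of a member $S$ is a top of every member $T$ that contains $p$. If no move in $\T$ replaces the first entry, then all pairs in $\T$ have first entry $p$ and there are no bottoms. The pole of $T$ is then the top $p$.

Otherwise, take a walk in $\T$ that begins by replacing the first entry and ends with a move via $S$ that keeps $p$ as the first entry. Consider the last move on this walk that replaces the first entry. Say that it goes via $R_0$ and produces $(p,q)$, and that the next move goes via $R_1$. Then $p\in R_0$, the candidate $q$ is a bottom of $R_0$, the candidate $p$ is a top of $R_1$, and $q\notin R_1$.

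Suppose that $p$ is not a top of $T$. Then $q\in T$, and $R_1\subseteq T$ by ($*$). Let $z$ be a pole of $T$. If $z\notin R_1$, then ($*$) would give $R_1$ two poles of the same kind. So $z\in R_1$, and $z$ is a pole of $R_1$ of the same kind as in $T$. It cannot be a top, as this would force $z=p$. Thus $z$ is a bottom of both $T$ and $R_1$. In particular $z\ne p,q$, and $(p,z),(q,z)\in\T$.

If $z\in R_0$, then $(z,q)\in\T$, which is the reverse of $(q,z)$. If $z\notin R_0$, then $p$ and $q$ are both tops of $R_0$. Each case is a contradiction, and the claim follows. The dual claim holds for bottoms.

Label an atom positive if its representative is a top of some member, negative if it is a bottom of some member, and neutral otherwise. By the two claims, this is well defined and satisfies (P1). If $S$ contains a signed atom that $T$ lacks, then ($*$) shows that all atoms of $S\cap T$ are signed. This is (P2).
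\end{proof}

\begin{lemma}\label{lem:frame}
Suppose that $\G$ is not intersecting. After possibly replacing $\T$ by its mirror, there are $A,B,P,Q\in\G$ with $A\cap B=\emptyset$, and representatives $a,a'\in A$ and $c,c'\in B$, such that
\[
a,c\in P\cap Q,\qquad a'\notin Q,\qquad c'\notin P,
\]
and $\T$ contains the closed walk
\begin{equation}\label{eq:walk}
(a,a')\xrightarrow{Q}(a,c)\xrightarrow{B}(c',c)\xrightarrow{P}(a,c)\xrightarrow{A}(a,a').
\end{equation}
\end{lemma}

\begin{proof}
Choose disjoint members $A,B$ at the least possible distance in the crossing graph. Let $A=S_0,\dots,S_k=B$ be a shortest path, and put $Q=S_1$ and $P=S_{k-1}$. If $k=2$, then $P=Q$. If $k\ge3$, then by minimality $P$ meets $A$ and does not cross it. Since $P$ also meets $B$, we get $A\subseteq P$, and likewise $B\subseteq Q$. In both cases, $A\cap Q$ and $B\cap P$ lie in $P\cap Q$.

Pair a pole of $A$ with a representative of $A$, chosen so that exactly one of the two lies in $Q$. After mirroring if necessary, this gives $(a,a')\in\T$ with $a\in A\cap Q$ and $a'\in A\setminus Q$. Choose representatives $c\in B\cap P$ and $c'\in B\setminus P$. All four steps of~\eqref{eq:walk} are then moves.
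\end{proof}

\subsection*{Gadgets}

For the rest of this section, $\G$ is not intersecting and we use the objects of Lemma~\ref{lem:frame}. Let $\Delta$ be the simplex of ballots. A \emph{gadget} is a finite set of voters with acyclic delegations, who may also delegate to $k$ \emph{input} voters. One voter of the gadget is its \emph{output}. Evaluating best responses in order gives a continuous map $\Delta^k\to\Delta$.

A \emph{$T$-reader with default $d$} puts her whole budget on $T$ and delegates it with weight $1$, so she turns a ballot $x$ into $\nu(d+x_T)$. As noted in Section~\ref{sec:model}, rescaling her default and weight makes her a legal voter of an $\F$-instance. We write
\[
[p,q;r]=\frac{re_p+e_q}{1+r}\quad(r>0),
\qquad
\bal z=ze_a+(1-z)e_{a'}\quad\big(z\in J=[\tfrac14,\tfrac34]\big).
\]
A continuous function $g\colon J^k\to(0,\infty)$ is \emph{available at} a pair $(p,q)$ if the following holds for all $\kappa,\theta>0$. There is a gadget that, for every $z\in J^k$, maps $(\bal{z_1},\dots,\bal{z_k})$ to a ballot $[p,q;r]$ with $|r/(\kappa g(z))-1|\le\theta$. The free scale $\kappa$ is what lets a signal pass through a move with arbitrarily little distortion.

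\begin{lemma}\label{lem:avail}
A function available at one pair of $\T$ is available at all of them; we then call it \emph{available}. The coordinate functions are available. If $g$ and $h$ are available, then so are the positive multiples of $g$ and the functions
\[
\frac{g}{1+g},\qquad 1+g,\qquad gh .
\]
If $\T$ is symmetric, then so is $1/g$.
\end{lemma}

\begin{proof}
For the two kinds of move via $T$, use $T$-readers with defaults $e_{q'}/\lambda$ and $\lambda e_{p'}$ respectively. They act as
\[
[p,q;r]\mapsto\Big[p,q';\frac{\lambda r}{1+r}\Big],
\qquad
[p,q;r]\mapsto[p',q;\lambda(1+r)].
\]
In the first map take $r\approx g/M$ and $\lambda=\kappa M$. In the second take $r\approx Mg$ and $\lambda=\kappa/M$. As $M\to\infty$ and the relative error of $r$ tends to zero, the resulting ratio tends to $\kappa g$ uniformly on $J^k$. Thus availability passes along moves, and hence throughout $\T$. All parameters may be taken rational, since only approximation is required.

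Both kinds of move occur in $\T$. Taking $r\approx g$ and $\lambda=\kappa$ therefore gives $g/(1+g)$ and $1+g$. Applying the first move of~\eqref{eq:walk} directly to $\bal{z_i}$ gives the ratio $\lambda z_i$, so the coordinate functions are available. Positive multiples are built into the definition. The claim about $1/g$ follows from $[q,p;r]=[p,q;1/r]$.

For the product, let voters $u_1$ and $u_2$ hold ballots $[a,a';r_1]$ and $[c',c;r_2]$, with $r_1\approx g/M$ and $r_2\approx Mh$. A new voter delegates $A$ to $u_1$ and $B$ to $u_2$. She divides her whole budget between them in the ratio $\kappa:1$, and uses weights $1$ and defaults $\eta e_a$ and $\eta e_c$. She is followed by a $P$-reader and then by a $Q$-reader, both with default $\eta e_a$.

These readers discard $c'$ and $a'$, so the output is supported on $\{a,c\}$. As $\eta\to0$, its ratio tends uniformly to
\begin{equation}\label{eq:prod}
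\kappa\,\frac{r_1}{1+r_1}\,(1+r_2)\ \approx\ \kappa\,\frac{g\,(1+Mh)}{M+g}.
\end{equation}
The right-hand side tends uniformly to $\kappa gh$ as $M\to\infty$. Choose $M$ first, then the accuracy of $r_1$ and $r_2$, and then $\eta$.
\end{proof}

Lemma~\ref{lem:avail} says nothing about inputs that are not of the form $\bal z$. To close cycles safely, we end our gadgets with a \emph{filter} that forces this form.

Take a closed walk in $\T$ from $(a,a')$ whose moves use members with empty common intersection, such as~\eqref{eq:walk}. Build a chain with one reader per move: a move via $T$ that produces $(p,q)$ gets a $T$-reader with default $e_p+e_q$. By induction, on any input ballot, each reader supports only her own pair and candidates that lie in all members used so far. Hence the filter maps \emph{every} ballot to some $\bal z$, and the last default ensures that $z\in[\frac13,\frac23]$.

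On a ballot $[p,q;r]$, the readers for the two kinds of move produce the ratios $1+\frac r{1+r}$ and $(1+\frac1{1+r})^{-1}$. Both are strictly increasing in $r$. So the filter maps $[a,a';r]$ to $\bal{\omega(r)}$ for a continuous, strictly increasing function $\omega$. Fix rationals
\[
\omega(1)<\tau_1<\tau_2<\tau_3<\omega(2).
\]

\begin{lemma}\label{lem:sep}
Let $g$ be available, and let $Z_0,Z_1\subseteq J^k$ be compact sets with $\max_{Z_0}g<\min_{Z_1}g$. There is a gadget whose output on arbitrary input ballots is $\bal{z'}$ for some $z'\in[\frac13,\frac23]$. On inputs $(\bal{z_1},\dots,\bal{z_k})$, it gives $z'<\tau_1$ if $z\in Z_0$, and $z'>\tau_3$ if $z\in Z_1$.
\end{lemma}

\begin{proof}
Pick $\tau$ strictly between the two values, and put $h=(g/\tau)^j$. The function $1+h/(1+h)$ is available. As $j\to\infty$, it tends uniformly to $1$ on $Z_0$ and to $2$ on $Z_1$. Realise it accurately at $(a,a')$ for a large $j$, and append the filter.
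\end{proof}

\subsection*{Closing the Cycles}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
Apply Lemma~\ref{lem:sep} with $g(z)=z$, $Z_0=[\frac14,\tau_1]$ and $Z_1=[\tau_3,\frac34]$. Let $\Psi\colon\Delta\to\Delta$ be the resulting map, and let $U_i$ be the closed $\gamma$-neighbourhood in $\Delta$ of the segment $\bal{Z_i}$. For small $\gamma$, these compact convex sets are disjoint. By continuity and the strict inequalities in the lemma, we also have $\Psi(U_i)\subseteq\bal{Z_i}$.

Make the defaults positive by a perturbation that moves $\Psi$ by less than $\gamma$. Each $U_i$ is still mapped into itself, so it contains a fixed point. Identifying the input voter with the output voter gives an instance with two solutions $x^0\ne x^1$. Disjoint copies give $2^{\Omega(n)}$ solutions.

Finally, take two copies of the instance, and redirect every delegation to the corresponding voter of the other copy. Simple iteration then alternates between $(x^0,x^1)$ and $(x^1,x^0)$.
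\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 4]
The map $f$ is a self-map of a rational polytope and can be evaluated in polynomial time. By~\eqref{eq:lip}, it has Lipschitz constant $2^{\poly(|I|)}$. Finding weak approximate fixed points of such maps is in PPAD~\cite{EY}.

For hardness, let $\G$ be neither intersecting nor polar. By Lemma~\ref{lem:sym}, $\T$ is symmetric, so reciprocals are available. We read a number $z\in J$ as $0$ if $z\le\tau_1$, as $1$ if $z\ge\tau_3$, and as $\bot$ otherwise. Lemma~\ref{lem:sep} provides three gadgets, which depend only on $\F$.
\begin{itemize}
\item For the two outputs of \textsc{Purify}, take $g(z)=z$. For the first, use $Z_0=\{z\le\tau_1\}$ and $Z_1=\{z\ge\tau_2\}$. For the second, use $Z_0=\{z\le\tau_2\}$ and $Z_1=\{z\ge\tau_3\}$. Both copy an input in $\{0,1\}$. The first gives $1$ if $z\ge\tau_2$, and the second gives $0$ if $z\le\tau_2$.
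\item For \textsc{Nor}, use $Z_0=\{\max(z_1,z_2)\ge\tau_3\}$, $Z_1=\{z_1,z_2\le\tau_1\}$ and
\[
g(z_1,z_2)=\frac1{\big(1+(z_1/\tau_2)^j\big)\big(1+(z_2/\tau_2)^j\big)} .
\]
As $j\to\infty$, this tends uniformly to $0$ on $Z_0$ and to $1$ on $Z_1$, so a large fixed $j$ will do.
\end{itemize}
Given a \textsc{Pure-Circuit} instance, create for each node a copy of the appropriate gadget. Its output voter represents the node, and its inputs are the voters who represent the inputs of the gate.

Let $x$ be an $\epsilon$-solution. Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$ at a rate depending only on the three gadgets. Each gadget is finite and acyclic, and its best responses are uniformly continuous. So the ballot $x_i$ of a node voter is within $o(1)$ of her gadget's value on its actual input ballots.

By the first assertion of Lemma~\ref{lem:sep}, for small $\epsilon$ the number $z_i=x_{i,a}$ lies in $J$, and $x_i$ is within $o(1)$ of $\bal{z_i}$. This holds for all nodes at once. By uniform continuity again, $x_i$ is within $o(1)$ of the gadget's value on the ballots $\bal{z_j}$ of its input nodes.

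The strict inequalities in Lemma~\ref{lem:sep} hold with a fixed margin, by compactness. Hence, for a sufficiently small constant $\epsilon$, the readings of the numbers $z_i$ satisfy every gate. Finally, apply Observation~\ref{obs:perturb} with $\eta=\epsilon/4$ to make the defaults positive, and put $\epsilon_\F=\epsilon/2$. No voter has more than two delegates, and Proposition~\ref{prop:pure} completes the proof.
\end{proof}

\section{Generalizations}\label{sec:gen}

K\"oppe et al.~\cite{KKST} also propose that a voter may delegate a bundle to a weighted \emph{committee}, and they show that solutions still exist. In our notation, several of the weights in~\eqref{eq:wcc} may then be positive. A single bundle can now combine two signals, and this changes the classification.

\begin{theorem}\label{thm:committee}
If bundles may be delegated to committees under (WCC), then all four parts of Theorem~\ref{thm:main} hold with ``intersecting'' replaced by ``a star''. In particular, unless all of PPAD is solvable in polynomial time, a menu admits a fully polynomial approximation scheme for the regret if and only if all its components are polar.
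\end{theorem}

\begin{proof}
Lemmas~\ref{lem:prime}, \ref{lem:star} and~\ref{lem:polar} allow arbitrary weights, and adding $C$ to a star leaves a star. Together with Observation~\ref{obs:perturb} and~\eqref{eq:lip}, they give parts 1 and 2.

For parts 3 and 4, let $\G$ be a component that is not a star. Lemma~\ref{lem:sym} applies unchanged. Section~\ref{sec:neg} used Lemma~\ref{lem:frame} for three purposes: to obtain the moves $(a,a')\to(a,c)\to(c',c)$, to build the product gadget, and to build the filter. We supply each of these.

After mirroring, some representative $a$ is a top of some member. By ($*$), it remains a top when we pass to a crossing member that contains it. Since $\G$ is connected and is not a star, there are crossing members $T$ and $B$ such that $a$ is a top of $T$ and $a\notin B$. Choose $a'\notin T$ with $(a,a')\in\T$, and representatives $c\in T\cap B$ and $c'\in B\setminus T$. Then
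\[
(a,a')\xrightarrow{T}(a,c)\xrightarrow{B}(c',c).
\]

For the product, a voter puts her whole budget on $T$ and delegates it to the committee $u_1,u_2$, with weights $\kappa$ and $1$ and default $\eta e_a$. Since $a',c'\notin T$, her ballot is supported on $\{a,c\}$. Its ratio tends to~\eqref{eq:prod} as $\eta\to0$.

For the filter, recall that every member has a pole, so every member is used by some move in $\T$. By strong connectivity, one closed walk from $(a,a')$ uses all the members, and their common intersection is empty. The remaining arguments of Section~\ref{sec:neg} now apply as written.
\end{proof}

\section{Outlook}

Under (WCC), an organiser can tell from the ballot form alone, in polynomial time, which of the three regimes her election belongs to. The answer can depend on whether committees are allowed. An intersecting component that is not polar, such as the triangle, is easy with single delegates and PPAD-complete with committees of two.

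One quantitative question remains open: for polar menus, we do not know whether the quasi-polynomial bound can be improved to one polynomial in $|I|$ and $\log(1/\epsilon)$. Our negative results also use the voters' freedom to choose defaults and weights. Prescribing even-split defaults, capping the weights, or replacing (WCC) by exact proportionality may enlarge the class of tractable menus, and each of these choices calls for its own classification.

\end{document}
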